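# A Short Proof of Consistency and Unbiasedness for Reverse Diffusion Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the Reverse Diffusion Sequential Monte Carlo (RDSMC) sampler of Wu, Han, Naesseth and Cunningham converges almost surely and estimates the normalization constant without bias. In the analysis, we replace the newest marginal estimate in each weight by an exactly noised piece of the target. The output then becomes the end of a chain of conditionally i.i.d. averages, each centered at the one before. Unbiasedness follows at once, and a bound on the output alone makes every link of the chain concentrate. The proof uses no extended target, no genealogy and no result from particle theory. It also removes one of the three original assumptions and allows score and marginal estimates that depend on the whole particle history.

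## 1 Introduction

A sampler for an unnormalized density is commonly asked for two guarantees. Its output should approach the target as the computation grows, and its estimate of the normalization constant should have the right mean. Samplers that simulate a reverse diffusion do not offer these automatically, since they discretize time and approximate the score.

Wu et al. [1] obtain both guarantees by adding weights and resampling, in the manner of sequential Monte Carlo (SMC). Their main theorem [1, Theorem 2] is proved in two unrelated parts. For consistency, they expand a ratio of Gaussian densities to bound the weights and then cite a convergence theorem [2, Proposition 11.4]. For unbiasedness, they integrate the joint law of all particles and ancestors, following [3].

General particle theory offers shorter arguments [4, 5, 6, 7]. To apply them, one writes RDSMC as a Feynman–Kac model on an enlarged space, identifies its terminal marginal, and carries bounds on test functions through the steps.

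We avoid this preparation by using two facts. First, a marginal estimate enters a particle's resampling probability and is divided out of its children's weights, so it cancels without ever being integrated. Second, an average of i.i.d. variables is almost surely at most $B$ only if each variable is. A bound on the output therefore bounds every term in the analysis.

This note contributes:

- A complete proof of the theorem of [1] from one conditional expectation and one elementary tail bound.
- Weaker hypotheses at no extra cost. The noise schedule need not be monotone, unbiasedness needs no boundedness, and the estimates may be shared or adapted across particles.
- A supplement, not needed for the main theorem, giving convergence in probability without compactness or clipping.

## 2 Background

**Target and forward process.** Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set of positive volume, over which all spatial integrals are taken. The target is $\pi=\tilde\pi/Z$, where $\tilde\pi:\mathcal X\to[0,\infty)$ and $Z=\int\tilde\pi\in(0,\infty)$.

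Write $\mathcal N_{\mathcal X}(x\mid\mu,v)$ for the density of $\mathcal N(\mu,v\mathbb I)$ conditioned on $\mathcal X$, where $v>0$. It is positive and jointly continuous in $(x,\mu)$. The sampler printed in [1] has $\mathcal X=\mathbb R^d$. We allow other sets because the theorem there assumes compact support (see Appendix A).

The forward transition density from step $t$ to step $t+1$ is
$$p_t(y\mid x)=\mathcal N_{\mathcal X}(y\mid\beta_t x,\,v_t),\qquad 0\le t<T.$$
The constants $\beta_t,v_t$ may come from the exact variance-preserving or variance-exploding diffusion, or from its Euler discretization.

**Reverse diffusion proposal.** The base density $q_T$ is positive and continuous on $\mathcal X$, for instance Gaussian. Let $\delta=1/T$, and let $f_t,g_t$ be the drift and diffusion coefficients. Given a position $y$ and a score estimate $s$, the proposal is
$$q_t(x\mid y,s)=\mathcal N_{\mathcal X}\big(x\mid y-[f_{t+1}y-g_{t+1}^2s]\delta,\ g_{t+1}^2\delta\big),\qquad 0\le t<T.$$

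**The RDSMC sampler.** For $t=T,\dots,0$, the algorithm performs three operations on $N$ particles.

1. *Draw positions*, independently over $i=1,\dots,N$ given the past. If $t=T$, draw $x_T^i\sim q_T$. Otherwise draw a parent $a=a_t^i$ with $\Pr(a=j)\propto w_{t+1}^j$, and then draw $x_t^i\sim q_t(\cdot\mid x_{t+1}^a,s_{t+1}^a)$.
2. *Estimate.* If $t\ge1$, compute score estimates $s_t^i\in\mathbb R^d$ and marginal estimates $\hat\pi_t^i\in(0,\infty)$. If $t=0$, set $\hat\pi_0^i=\tilde\pi(x_0^i)$.
3. *Weight.* Set $w_t^i=\hat\pi_t^i\,r_t^i$, where
$$r_T^i=\frac1{q_T(x_T^i)},\qquad r_t^i=\frac{p_t(x_{t+1}^a\mid x_t^i)}{\hat\pi_{t+1}^a\;q_t(x_t^i\mid x_{t+1}^a,s_{t+1}^a)}\quad(t<T).\tag{1}$$

Put $\bar w_t=\frac1N\sum_i w_t^i$ and $\hat Z_t=\bar w_t\hat Z_{t+1}$, with $\hat Z_{T+1}=1$. The outputs are
$$\hat Z=\hat Z_0,\qquad \mathbb P_N(A)=\frac{\sum_i w_0^i\,\mathbf 1_A(x_0^i)}{\sum_i w_0^i},$$
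with the convention $0/0=0$.

In [1], the estimates in operation 2 come from a separate inner Monte Carlo run for each particle. Here they may depend on fresh randomness and on everything drawn so far.

## 3 Method

In §3.1 we connect the output to its intended value by a chain of averages. In §3.2 we control one link of such a chain. The resulting guarantee is stated in §3.3.

**Notation.** Let $\mathcal F_t$ be the $\sigma$-field generated by all draws in steps $T,\dots,t$, including the estimates. Let $\mathcal F_{T+1}$ be trivial. Fix a Borel set $A\subseteq\mathcal X$.

### 3.1 Intermediate averages

Restrict the target to $A$ and noise it forward:
$$\rho_0=\tilde\pi\,\mathbf 1_A,\qquad \rho_{t+1}(y)=\int\rho_t(x)\,p_t(y\mid x)\,dx.\tag{2}$$
By Tonelli's theorem, every $\rho_t$ has integral $Z\pi(A)$. Now put $\rho_t(x_t^i)$ in the place of $\hat\pi_t^i$ in the newest weight, and define
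$$Y_t^i=\hat Z_{t+1}\,r_t^i\,\rho_t(x_t^i),\qquad M_t=\frac1N\sum_{i=1}^N Y_t^i\qquad(0\le t\le T).\tag{3}$$
Set $M_{T+1}=Z\pi(A)$. At the other end of the chain, $M_0=\hat Z\,\mathbb P_N(A)$.

*Observation 1.* For $0\le t\le T$, conditionally on $\mathcal F_{t+1}$, the nonnegative variables $Y_t^1,\dots,Y_t^N$ are i.i.d. with mean $M_{t+1}$.

*Proof.* For $t=T$, the variables $\rho_T(x_T^i)/q_T(x_T^i)$ are i.i.d. with mean $\int\rho_T=M_{T+1}$. For $t<T$, given $\mathcal F_{t+1}$, the pairs $(a_t^i,x_t^i)$ are i.i.d., and each $Y_t^i$ is the same function of its pair. Sum over the parent and integrate over the position. The proposal density cancels, leaving
$$\begin{aligned}
\mathbb E[Y_t^i\mid\mathcal F_{t+1}]
&=\sum_{j=1}^N\frac{w_{t+1}^j}{N\bar w_{t+1}}\cdot\frac{\hat Z_{t+1}}{\hat\pi_{t+1}^j}\int\rho_t(x)\,p_t(x_{t+1}^j\mid x)\,dx\\
&=\frac1N\sum_{j=1}^N\hat Z_{t+2}\,r_{t+1}^j\,\rho_{t+1}(x_{t+1}^j)=M_{t+1}.\qquad\blacksquare
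\end{aligned}\tag{4}$$

The tower property for nonnegative variables now gives
$$M_t=\mathbb E\big[\hat Z\,\mathbb P_N(A)\mid\mathcal F_t\big],\qquad 0\le t\le T+1.\tag{5}$$

### 3.2 Bounded averages

The upper bound in the next statement is imposed only on the average.

*Observation 2.* Let $Y^1,\dots,Y^N$ be nonnegative and i.i.d. with mean $\mu$. Suppose that their average $\bar Y$ is almost surely at most a constant $B>0$. Then
$$\Pr\big(|\bar Y-\mu|\ge2\lambda B\big)\le2e^{-N\lambda^2}\qquad\text{for }0<\lambda\le1.$$

*Proof.* We have $\Pr(Y^1>B)^N\le\Pr(\bar Y>B)=0$. Hence the centered variables $\xi^i=(Y^i-\mu)/B$ lie in $[-1,1]$. On that interval $e^z\le1+z+z^2$, so $\mathbb E e^{\pm\lambda\xi^i}\le1+\lambda^2\le e^{\lambda^2}$. For either sign, Markov's inequality gives
$$\Pr\Big(\pm\sum_i\xi^i\ge2\lambda N\Big)\le e^{-2N\lambda^2}e^{N\lambda^2}=e^{-N\lambda^2}.\qquad\blacksquare$$

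### 3.3 Theoretical guarantee

**Theorem 1 (Informal).** *The estimate $\hat Z$ has mean $Z$ for every $N$. If $\hat Z$ is bounded uniformly in $N$, as it is under the assumptions of [1], then $\mathbb P_N(A)\to\pi(A)$ almost surely.*

Both claims come from (5). At $t=T+1$, this identity is unbiasedness. At the other steps, it passes a bound on $\hat Z$ to every $M_t$, so that Observation 2 applies to each link. Appendix A contains the precise statement and the remaining lines of the proof.

## 4 Related works

**Diffusion-based SMC.** The algorithm and the theorem are due to Wu et al. [1], whose consistency argument adapts [8]. The use of normalized auxiliary kernels to preserve a target's mass, which underlies (2), is the principle of SMC samplers [9]. Young et al. [10] develop score estimators that can be nested in RDSMC, and they tune control variates using the whole sample population. Operation 2 permits this kind of dependence.

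**Martingale proofs of unbiasedness.** The closest earlier argument is Del Moral's martingale decomposition of the unnormalized particle error [4, Proposition 7.4.1]. Webber [5, Theorem 2.4] gives a concise version, and Pitt et al. [6] argue by iterated expectations.

The martingale idea is theirs. When the estimates are fixed functions of a position $x$ and an auxiliary draw $u$, our $M_t$ is their martingale with backward function $\rho_t(x)/\hat\pi_t(x,u)$. Writing it directly as (3) removes both $u$ and the Feynman–Kac model from the proof.

**Convergence of particle methods.** Viewing the parent and the position as one draw goes back to Pitt and Shephard [11]. Douc et al. [7, 12] combine conditional independence with Hoeffding's inequality [13] in an induction over time. The exponential estimate in Observation 2 is the textbook Chernoff argument for a weak form of that inequality.

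We have not seen the summands bounded through the output in this literature, although the remark is elementary and may be folklore. Appendix B compares the proofs step by step.

## 5 Discussion

Both guarantees of RDSMC rest on the cancellation in (4). The Gaussian form of the kernels is used only to check that the weights are bounded, and there only through continuity and positivity.

**Limitations and future work.** Like the theorem of [1], ours concerns multinomial resampling at every step. Systematic resampling, used in the experiments of [1], lacks the conditional independence needed for Observation 2. The constant $B$ can grow exponentially with $T$, so the tail bound below is not a practical guide to choosing $N$. Sharper constants would have to use the accuracy of the estimates, which our argument ignores.

## References

[1] L. Wu, Y. Han, C. A. Naesseth and J. P. Cunningham. Reverse diffusion sequential Monte Carlo samplers. *NeurIPS*, 2025. arXiv:2508.05926.

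[2] N. Chopin and O. Papaspiliopoulos. *An Introduction to Sequential Monte Carlo*. Springer, 2020.

[3] C. A. Naesseth, F. Lindsten and T. B. Schön. Elements of sequential Monte Carlo. *Foundations and Trends in Machine Learning*, 12(3), 2019.

[4] P. Del Moral. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, 2004.

[5] R. J. Webber. Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583, 2019.

[6] M. K. Pitt, R. Silva, P. Giordani and R. Kohn. Auxiliary particle filtering within adaptive Metropolis–Hastings sampling. arXiv:1006.1914, 2010.

[7] R. Douc, A. Garivier, E. Moulines and J. Olsson. On the forward filtering backward smoothing particle approximations of the smoothing distribution in general state spaces models. arXiv:0904.0316, 2009.

[8] L. Wu, B. L. Trippe, C. A. Naesseth, D. M. Blei and J. P. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. *NeurIPS*, 2023.

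[9] P. Del Moral, A. Doucet and A. Jasra. Sequential Monte Carlo samplers. *Journal of the Royal Statistical Society B*, 68(3), 2006.

[10] J. M. Young, P. Cordero-Encinar, S. Reich, A. B. Duncan and O. D. Akyildiz. Diffusion path samplers via sequential Monte Carlo. arXiv:2601.21951, 2026.

[11] M. K. Pitt and N. Shephard. Filtering via simulation: auxiliary particle filters. *Journal of the American Statistical Association*, 94, 1999.

[12] R. Douc, A. Guillin and J. Najim. Moderate deviations for particle filtering. *Annals of Applied Probability*, 15, 2005.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[14] P. B. Rohrbach and R. L. Jack. Convergence of random-weight sequential Monte Carlo methods. arXiv:2208.12108, 2022.

## A Theoretical guarantees of RDSMC

**Theorem 2.** *Consider the sampler of §2. Suppose that, with bounds and sets independent of $N$,*

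*(a) the estimates $\hat\pi_T^i$ and the ratios $\hat\pi_t^i/\hat\pi_{t+1}^{a_t^i}$ are bounded;*

*(b) the score estimates are bounded, and all particles lie in a compact set $K\subseteq\mathcal X$.*

*Then:*

*(i) for every Borel set $A$, $\mathbb P_N(A)\to\pi(A)$ with probability one as $N\to\infty$, whatever the joint law of the runs for different $N$;*

*(ii) $\mathbb E\hat Z=Z$ for every $N\ge1$.*

*Moreover, (ii) needs neither assumption. For (i), it suffices that $\hat Z\le B$ almost surely for a constant $B$ independent of $N$.*

The statement contains [1, Theorem 2], with the following points of comparison.

- The third assumption there, $g_{t+1}^2>g_t^2$, is not needed. Positivity of the marginal estimates is part of operation 2.
- Untruncated Gaussian proposals cannot literally satisfy the compact support assumption. Both assumptions are met by taking $\mathcal X$ compact and $\tilde\pi$ bounded, and clipping the estimates as suggested in [1]. The proof is the same for every $\mathcal X$. Appendix C also treats $\mathbb R^d$ without clipping.
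- We have made explicit the normalization of the final weights and the regularity of $q_T$. Both are tacit in [1].
- The null set in (i) depends on $A$, as it must. The countable set of all final particles of all runs carries the whole of each $\mathbb P_N$ and has $\pi$-measure zero.

**Proof of Theorem 2.** Let $S$ be a closed ball containing the score estimates. The functions $1/q_T(x)$ and $p_t(y\mid x)/q_t(x\mid y,s)$ are continuous, and hence bounded on $K$ and $K\times K\times S$ respectively. By (a) and (1), all weights are then at most some constant $C$. Thus $\hat Z\le B:=C^{T+1}$. The assumptions are not used again.

*Consistency.* By (5), $M_t\le B$ almost surely for every $t$. By Observation 1, we may therefore apply Observation 2 conditionally on $\mathcal F_{t+1}$, with $\bar Y=M_t$ and $\mu=M_{t+1}$. Taking expectations and a union bound over $t=0,\dots,T$ gives, for $0<\lambda\le1$,
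$$\Pr\Big(\big|\hat Z\,\mathbb P_N(A)-Z\pi(A)\big|\ge2(T+1)\lambda B\Big)\le2(T+1)e^{-N\lambda^2}.\tag{6}$$
The right side is summable in $N$. The Borel–Cantelli lemma, applied with $\lambda=1,\frac12,\frac13,\dots$, shows that $\hat Z\,\mathbb P_N(A)\to Z\pi(A)$ almost surely. The case $A=\mathcal X$ gives $\hat Z\to Z>0$ almost surely. Dividing proves (i).

*Unbiasedness.* Take $A=\mathcal X$ and $t=T+1$ in (5). $\blacksquare$

## B Comparison to earlier proofs

The table compares our proof with the original and with the shortest route we know how to assemble from general results.

| Task | Wu et al. [1] | General theory [4, 5, 7] | This note |
|---|---|---|---|
| Handle random estimates | Extended targets on paths | Markov model on pairs $(x,u)$ | They cancel in (4) |
| Identify the limit | Marginalize the extended target | Telescope the potentials and marginalize | $\int\rho_{t+1}=\int\rho_t$ |
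| Prove unbiasedness | Joint law of particles and ancestors | Martingale built from backward functions | Equation (4) |
| Bound the weights | Gaussian expansion, monotone schedule | Left as a hypothesis | Continuity on a compact set |
| Bound the summands | Inside the cited theorem | Carry supremum norms through the steps | Inherited from $\hat Z\le B$ |
| Prove convergence | Cited from [2] | Moment inequalities, or an induction with Hoeffding's inequality and a ratio lemma | Observation 2, then one division |

Our proof consists of §3.1, §3.2 and the proof of Theorem 2. Its only outside probabilistic tools are Tonelli's theorem, the tower property, Markov's inequality and the Borel–Cantelli lemma.

The Feynman–Kac model is not being used implicitly. If the estimates depend on other particles, the proposals and weights are no longer those of a fixed model on $(x,u)$, yet the proof is unchanged.

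## C Consistency without compactness

The same chain of averages handles untruncated, unclipped RDSMC, with convergence in probability. This conclusion also follows from general theory [5, Theorem 2.2]. We do not claim almost sure convergence here, since for general SMC it can fail under integrability alone [14].

In this appendix the estimates are formed as in [1]. Each particle draws a fresh $u_t^i\sim Q_t(\cdot\mid x_t^i)$ and sets $s_t^i=s_t(x_t^i,u_t^i)$ and $\hat\pi_t^i=\hat\pi_t(x_t^i,u_t^i)>0$. The kernels and functions do not depend on $N$.

**Proposition 3.** *Suppose that $c_t:=\iint\hat\pi_t(x,u)\,Q_t(du\mid x)\,dx$ is finite for $1\le t\le T$. Then, for every Borel set $A$, $\hat Z\,\mathbb P_N(A)\to Z\pi(A)$ in $L^1$, and $\mathbb P_N(A)\to\pi(A)$ in probability.*

Unbiased marginal estimates have $c_t=Z$, so they always satisfy the hypothesis.

**Proof.** The proof of Observation 1 can be started at step $t$, with any integrable $h\ge0$ in place of $\rho_t$. It gives $\mathbb E[\hat Z_{t+1}r_t^i\,h(x_t^i)]=\int h$. The factor $\hat Z_{t+1}r_t^i$ is determined before $u_t^i$ is drawn. Hence, for $t\ge1$ and integrable $H\ge0$,
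$$\mathbb E\big[\hat Z_{t+1}r_t^i\,H(x_t^i,u_t^i)\big]=\iint H(x,u)\,Q_t(du\mid x)\,dx.\tag{7}$$
Taking $H=\hat\pi_t$ and averaging over $i$ gives $\mathbb E\hat Z_t=c_t$. Set $c_{T+1}=1$.

Fix $0\le t\le T$ and $L>0$, and split each $Y_t^i$ according to whether it exceeds $L\hat Z_{t+1}$. Given $\mathcal F_{t+1}$, the average of the small parts has standard deviation at most $L\hat Z_{t+1}/\sqrt N$. Therefore
$$\mathbb E|M_t-M_{t+1}|\le\frac{Lc_{t+1}}{\sqrt N}+2e_t(L),\qquad e_t(L):=\mathbb E\big[Y_t^1\,\mathbf 1\{Y_t^1>L\hat Z_{t+1}\}\big].\tag{8}$$

We have $e_T(L)=\int\rho_T\,\mathbf 1\{\rho_T>Lq_T\}$. For $t<T$, repeat the computation (4) with the indicator included, and apply (7) at step $t+1$:
$$e_t(L)=\iiint\rho_t(x)p_t(y\mid x)\,\mathbf 1\left\{\frac{\rho_t(x)\,p_t(y\mid x)}{\hat\pi_{t+1}(y,u)\,q_t(x\mid y,s_{t+1}(y,u))}>L\right\}dx\,Q_{t+1}(du\mid y)\,dy.$$
These expressions do not depend on $N$. Without the indicator each equals $Z\pi(A)$, so $e_t(L)\to0$ as $L\to\infty$ by dominated convergence.

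Let $N\to\infty$ and then $L\to\infty$ in (8), and sum over $t$. This proves the $L^1$ convergence. The case $A=\mathcal X$ gives $\hat Z\to Z>0$ in probability, and dividing proves the second claim. $\blacksquare$
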